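\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE Variable bandwidth kernel regression estimation\\[3pt] of arbitrary order in any dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\textbf{Abstract}
We study Nadaraya-Watson estimators with a nonnegative kernel in which each observation has its own scalar bandwidth. For a univariate covariate, Nakarmi, Sang and Ge obtained bias of order $h^4$ and mean squared error of order $n^{-8/9}$, using six derivatives of the regression function and five of the design density. We construct bandwidths that give bias $O(h^\beta)$ for every H\"older exponent $\beta>2$ and every dimension $d$, wherever the gradient of the regression function is bounded away from zero. The true estimator attains the minimax rate $n^{-2\beta/(2\beta+d)}$, which is $n^{-12/13}$ under their smoothness conditions, and it is asymptotically normal when undersmoothed. If some observations may receive an infinite bandwidth, the design density need not be smooth at all. We also give a rate adaptive bandwidth selector and show that the equation behind our bandwidths is necessary.

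\section{Introduction}

Consider the model
\[
Y_i=r(X_i)+\varepsilon_i,\qquad 1\le i\le n,
\]
where the $X_i$ are i.i.d.\ in $\R^d$ with density $f$. The errors are i.i.d., independent of the design, with mean $0$ and variance $\sigma^2<\infty$. For a probability density $K$ write $K_H(x)=H^{-d}K(x/H)$. This paper concerns estimators of the form
\begin{equation}\label{est}
\frac{\sum_{i=1}^nK_{H_i}(t-X_i)Y_i}{\sum_{i=1}^nK_{H_i}(t-X_i)}\qquad(0/0:=0),
\end{equation}
where the bandwidths $H_i$ do not depend on $t$. The choice $H_i=h$ gives the estimator of Nadaraya \cite{Nad} and Watson \cite{Wat}, whose bias is in general of order $h^2$ however smooth $r$ is. For $r$ of smoothness $\beta$, the minimax mean squared error has order $n^{-2\beta/(2\beta+d)}$ (Stone \cite{Stone}). Local polynomials attain this rate, but they use negative weights. In contrast, (\ref{est}) is an average of nearby responses.

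Bias reduction through the choice of the $H_i$ began in density estimation, with the square root law $H_i=hf^{-1/2}(X_i)$ of Abramson \cite{Abr}. Terrell and Scott \cite{TS} showed that this law needs clipping, and McKay \cite{McK} introduced a smooth clipping procedure. Jones, McKay and Hu \cite{JMH} reached bias $h^6$ by adding a correction of relative size $h^2$ to the bandwidth. Gin\'e and Sang \cite{GS} proved minimax rates for the corresponding data-based density estimators, of order four in $\R^d$ and of order six in $\R$.

In regression, Hall \cite{Hall} used different variable bandwidths in the numerator and the denominator, so that the weights no longer sum to one. Other methods attach weights to the data (Hall and Turlach \cite{HT}), alter the data (Choi, Hall and Rousson \cite{CHR}; see Hall and Minnotte \cite{HM} for arbitrary order in density estimation), or choose a metric for each estimation point (Noh et al.\ \cite{Noh}).

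The work closest to ours is that of Nakarmi, Sang and Ge \cite{NSG}. They take $d=1$ and use (\ref{est}) with a clipped version of
\begin{equation}\label{nsg}
H_i=hf^{-1/2}(X_i)|r'(X_i)|^{-1/4}.
\end{equation}
For $r\in C^6$ and $f\in C^5$, at points where $f|r'|^{1/2}$ exceeds a threshold, they obtain bias of order $h^4$, mean squared error of order $n^{-8/9}$ and a central limit theorem. They treat both the \emph{ideal} estimator, whose bandwidths involve $r$ and $f$, and the \emph{true} estimator, whose bandwidths are computed from the data. They leave two problems open: to find a bandwidth that removes the $h^2$ term when $d\ge2$, and to select $h$.

We solve the first problem, remove the higher order terms as well, and give a rate optimal answer to the second. Write $H_i=h\sqrt{v(X_i)}$ and $\phi=fv$. The $h^2$ term of the bias vanishes exactly when
\begin{equation}\label{law}
\nabla r\cdot\nabla\phi+\tfrac12\phi\,\Delta r=0.
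\end{equation}
Solving this equation leads to the bandwidth
\begin{equation}\label{curv}
H(x)=hf^{-1/2}(x)|\nabla r(x)|^{-1/4}\exp\Big\{-\frac14\int^x\operatorname{div}\Big(\frac{\nabla r}{|\nabla r|}\Big)d\ell\Big\}.
\end{equation}
Here the mean curvature of the level sets of $r$ is integrated along the gradient line that ascends to $x$. The exponential factor equals one when $d=1$, which gives (\ref{nsg}). Equation (\ref{law}) can also be written as $\operatorname{div}(\phi^2\nabla r)=0$. In this form it was solved along the gradient flow by Briane, Milton and Treibergs \cite{BMT}, in the study of electrical conductivity, and Briane \cite{Bri} examined it near critical points.

We cancel the higher order terms by repeated integration along the same lines. The main difficulty is a loss of derivatives. For $d\ge2$ the function (\ref{curv}) has in general only $\beta-2$ derivatives, while the usual bias expansion of order $\beta$ asks for $\beta+1$. We overcome this by an integration by parts, after which the only additional derivative needed is the one in the direction of $\nabla r$. That is the derivative which (\ref{law}) controls.

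The estimators are defined and the results are stated in Section \ref{main}. Section \ref{conclusion} is a short conclusion, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

Throughout, $K\in C^d(\R^d)$ is a radial probability density with compact support, and $\mu_k=\int z_1^kK(z)dz$. We fix an integer $N\ge1$, a threshold $c>0$ and two $C^\infty$ functions. The clipping function $p:\R\to[1/2,\infty)$ is constant on $(-\infty,0]$ and has $p(u)=u$ for $u\ge1$; we put $p_\rho(u)=\rho p(u/\rho)$. The cutoff $\chi:\R\to[0,1]$ equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$.

\subsection{The bandwidth function}

In this subsection $r$ and $f$ are any $C^\infty$ functions on $\R^d$, bounded together with each of their derivatives, and $\inf f>0$. For $H=h\sqrt v$, the bias of (\ref{est}) is governed by
\[
B(t;r,f,v)=\int K_{H(x)}(t-x)\{r(x)-r(t)\}f(x)\,dx.
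\]
Let $\Phi_s$ be the flow defined by $\partial_s\Phi_s=-\nabla r\circ\Phi_s$ and $\Phi_0(x)=x$. Put
\begin{equation}\label{T}
a=\chi(|\nabla r|^2/c^2),\qquad A_s=\int_0^sa\circ\Phi_\tau\,d\tau,\qquad
Tg=\int_0^\infty\chi(A_s)\,g\circ\Phi_s\,ds.
\end{equation}
Thus $T$ integrates along a gradient line, and stops smoothly as the line spends time where $r$ is flat. The clipped form of (\ref{curv}) is $H=h\sqrt{\phi/f}$, where
\begin{equation}\label{phi}
\phi=\phi[r]=\{p_{c^2}(|\nabla r|^2)\}^{-1/4}e^{-T\kappa/2},\qquad
\kappa=(1-a)\Big(\Delta r-\frac{\nabla r^\top\nabla^2r\,\nabla r}{|\nabla r|^2}\Big),
\end{equation}
and $\kappa=0$ where $\nabla r=0$. Formula (\ref{phi}) also makes sense for compactly supported $r\in C^2$. To define the corrections, let
\[
B_k[v]=\frac{\mu_{2k}}{(2k)!}\{\Delta^k(rfv^k)-r\Delta^k(fv^k)\},\qquad
R[v]=\sum_{k=2}^Nh^{2k-2}B_k[v],
\]
and set
\begin{equation}\label{iter}
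v_0=\frac{\phi}{f},\qquad v_{j+1}=v_0\Big\{1-T\Big(\frac{R[v_j]}{\mu_2\phi}\Big)\Big\},\qquad
v[r,f]=\max(v_{N-1},v_0/2).
\end{equation}

We shall apply (\ref{iter}) to pilot estimators whose high derivatives grow as $h\to0$. To describe this growth, let $\eta=\eta(h)$ satisfy $h\le\eta\to0$. For an integer $\nu\ge0$, a family $u=u_h$ of $C^\infty$ functions belongs to $S^\nu$ if
\begin{equation}\label{S}
h^{|\alpha|}\|D^\alpha u\|_\infty\le C_\alpha\,\eta^{\min(\nu+|\alpha|,\,2N)}\quad\text{for every multi-index }\alpha,
\end{equation}
with $C_\alpha$ independent of $h$. For vectors and matrices this is understood entrywise. A family of pairs $(r,f)$ is \emph{regular} if $r$, $\nabla r$, $f$ and $1/f$ are uniformly bounded and $\nabla^2r,\nabla f\in S^0$. In the next two propositions, the constants in the conclusions depend on the families only through the bounds in the hypotheses.

The first proposition is the expansion of \cite{Hall,McK,JMH}, with a remainder suited to (\ref{S}). The second is the basis of all our upper bounds.

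\begin{proposition}\label{expand}
Let $J$ be a fixed bounded, even, measurable function with compact support. Let $u,\gamma\in S^0$, with $\gamma$ bounded below by a positive constant, and let $H=h\gamma$. Then, uniformly in $t$,
\[
\int J\Big(\frac{x-t}{H(x)}\Big)\frac{u(x)}{H^d(x)}dx
=\sum_{k=0}^{N-1}\frac{h^{2k}}{(2k)!}\int J(z)(z\cdot\nabla)^{2k}(u\gamma^{2k})(t)\,dz+O(\eta^{2N}).
\]
\end{proposition}

\begin{proposition}\label{cancel}
Let $(r,f)$ be regular and $v=v[r,f]$. For $\eta$ small enough, $v\in S^0$, $v$ is bounded below by a positive constant, $v/v_0=1+O(\eta^2)$, and
\[
|B(t;r,f,v)|\le Ch^2\eta^{2N}\qquad\text{whenever }|\nabla r(t)|>c.
\]
\end{proposition}

A fixed pair $(r,f)$ is regular with $\eta=h$, and the bound is then $O(h^{2N+2})$. In particular, taking $N=1$, the bandwidth (\ref{phi}) without corrections gives order $h^4$ in every dimension.

\subsection{The ideal and the true estimators}

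From now on $r$ and $f$ are the regression function and the design density. Let $\Omega$ be a bounded open set and let $\Omega_0\subset\Omega$ be compact. For $\lambda>0$, let $l$ be the largest integer less than $\lambda$. We denote by $\|u\|_{(\lambda)}$ the sum of the sup norms on $\R^d$ of the derivatives of $u$ of order at most $l$ and the $(\lambda-l)$-H\"older constants of those of order $l$.

\begin{assumption}\label{A1}
For some $2<\beta<2N+2$ and $L\ge1$, the function $r$ agrees on $\Omega$ with a function of $\|\cdot\|_{(\beta)}$ norm at most $L$. Moreover $1/L\le f\le L$ on $\Omega$, and $\sigma^2\le L$.
\end{assumption}

\begin{assumption}\label{A2}
The density $f$ agrees on $\Omega$ with a function of $\|\cdot\|_{(\beta-1)}$ norm at most $L$.
\end{assumption}

Since $N$ is at our disposal, every $\beta>2$ is covered. We always suppose that $h=h_n\to0$ and that $m:=nh^d\ge n^\delta$ for some fixed $\delta>0$. We estimate $r$ on the region
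\[
\mathcal D_r=\{t\in\Omega_0:|\nabla r(t)|\ge2c\}.
\]

Fix $\omega\in C_c^\infty(\Omega)$ with $0\le\omega\le1$ and $\omega=1$ near $\Omega_0$. Fix $W\in C_c^\infty(\R^d)$ with integral one and vanishing moments of orders $1,\dots,2N+1$. Put $W_j=2^{jd}W(2^j\cdot)$ for $j\ge0$, $W_{-1}=0$ and $W_j^\pm=W_j\pm W_{j-1}$. By Taylor's formula there is a constant $L'$ such that
\begin{equation}\label{LP}
\|W_j^-*(\omega u)\|_\infty\le L'2^{-j\lambda}\qquad\text{if }\|u\|_{(\lambda)}\le L,\ 0<\lambda<2N+2,\ j\ge0.
\end{equation}
Let $[y]_\rho$ denote $y$ truncated to $[-\rho,\rho]$. For a pilot bandwidth $b$, define the truncated Littlewood-Paley sum
\[
\Pi_\lambda u=\sum_{j\ge0,\ 2^j\le1/b}W_j^+*[W_j^-*u]_{L'2^{-j\lambda}}.
\]
Each of our estimators is (\ref{est}) with $H_i=h\sqrt{v(X_i)}$ and $v=v[\tilde r,\tilde f]$, for a pilot pair $(\tilde r,\tilde f)$.

\medskip\noindent\emph{The ideal estimator $\bar r$.} Take $b=h$, $\tilde r=\Pi_\beta(\omega r)$ and $\tilde f=p_{1/L}(\Pi_{\beta-1}(\omega f))$. The bandwidth function is then nonrandom.

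\medskip\noindent\emph{The true estimator $\hat r$.} Take $b=n^{-1/(2\beta+d)}$. On each cube of a grid of side $b$, fit a polynomial of degree at most $2N+1$ by least squares, using $0$ if the fit is not unique. Truncate the result to $[-L,L]$ and call it $\check r$. With $P_n$ the empirical measure of the $X_i$, take
\[
\tilde r=\Pi_\beta(\omega\check r),\qquad \tilde f=p_{1/L}(\Pi_{\beta-1}(\omega P_n)).
\]
The same sample is used for the pilots and in (\ref{est}).

\medskip\noindent\emph{The thinned true estimator.} Take the same $b$ and $\tilde r$, and $\tilde f\equiv1/(2L)$. Form a second grid, of side $\ell=(\sqrt m/n)^{1/d}$. For each of its cubes $Q\subset\Omega$, consider the vectors $(\pi_i)_{X_i\in Q}$ with entries in $[0,1]$ such that
\begin{equation}\label{thin}
\sum_{X_i\in Q}\pi_iP(X_i)=\frac n{2L}\int_QP\quad\text{for all polynomials $P$ of degree less than $d$}.
\end{equation}
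If there are any, take the lexicographically smallest, and give each observation with $\pi_i<1$ the bandwidth $H_i=\infty$, where $K_\infty=0$. This step uses only the design. For $d=1$ it simply retains the same number of observations in each cell.

\medskip
Put $f_*=f$ for the first two estimators and $f_*\equiv1/(2L)$ for the third. The asymptotic variance will be
\[
\Sigma(t)=\frac{\sigma^2f_*(t)^{d/2-1}}{\phi[\omega r](t)^{d/2}}\int K^2 .
\]
We begin with the ideal estimator.

\begin{theorem}\label{ideal}
Under Assumptions \ref{A1} and \ref{A2}, for $t\in\mathcal D_r$,
\[
E\bar r(t)=r(t)+O(h^\beta)+O\Big(\frac h{nh^d}\Big),\qquad
E(\bar r(t)-r(t))^2=\frac{\Sigma(t)+o(1)}{nh^d}+O(h^{2\beta}).
\]
If $nh^{2\beta+d}\to0$, then $\sqrt{nh^d}\{\bar r(t)-r(t)\}\xrightarrow{D}N(0,\Sigma(t))$.
\end{theorem}

The next three theorems hold in each of two settings:
\begin{itemize}
\item[(a)] $\hat r$ is the true estimator, and Assumptions \ref{A1} and \ref{A2} hold;
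\item[(b)] $\hat r$ is the thinned true estimator, and only Assumption \ref{A1} is imposed.
\end{itemize}

\begin{theorem}\label{rate}
There are $C$ and $n_0$, common to all distributions satisfying the assumptions, such that for $n\ge n_0$ and $h\le n^{-1/(2\beta+d)}$,
\[
\sup_{t\in\mathcal D_r}E(\hat r(t)-r(t))^2\le\frac C{nh^d}.
\]
In particular, $h=n^{-1/(2\beta+d)}$ gives mean squared error at most $Cn^{-2\beta/(2\beta+d)}$.
\end{theorem}

\begin{theorem}\label{clt}
If $nh^{2\beta+d}\to0$ and $t\in\mathcal D_r$, then
\[
\sqrt{nh^d}\{\hat r(t)-r(t)\}\xrightarrow{D}N(0,\Sigma(t)),\qquad
nh^dE(\hat r(t)-r(t))^2\to\Sigma(t).
\]
\end{theorem}

\begin{remark}\rm
The conditions of \cite{NSG} at a point $t$ imply Assumptions \ref{A1} and \ref{A2} with $d=1$ and $\beta=6$, for a small interval $\Omega$ and some $L$. Theorem \ref{rate} then improves $n^{-8/9}$ to $n^{-12/13}$. In setting (a) we have
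\[
\Sigma(t)=\sigma^2|r'(t)|^{1/4}f^{-1/2}(t)\int K^2,
\]
which is the variance in \cite{NSG}. At their bandwidth $h\asymp n^{-1/9}$ we therefore get the same limiting variance and no asymptotic bias. In setting (b) the rate $n^{-12/13}$ holds even for discontinuous $f$.
\end{remark}

\begin{remark}\rm
No estimator has a faster rate, by the usual two point argument (cf.\ \cite{Stone}). Take nondegenerate Gaussian errors and any $r$ with $\|r\|_{(\beta)}<L$ and $t\in\mathcal D_r$. Add to $r$ a small fixed multiple of $b^\beta\psi((\cdot-t)/b)$, where $b=n^{-1/(2\beta+d)}$ and $\psi\in C_c^\infty$ equals $1$ near $0$. This preserves the assumptions and $\nabla r(t)$. It changes $r(t)$ by order $b^\beta$, while the Kullback-Leibler divergence between the two sample distributions stays bounded.
\end{remark}

\subsection{Bandwidth selection and a converse}

Let $2<\beta_0<\beta_1<2N+2$, and consider the points $\lambda=\beta_0+j/\log n$, $j=0,1,\dots$, in $[\beta_0,\beta_1]$. Let $\hat r_\lambda$ be the estimator constructed for smoothness $\lambda$, with $h=b=n^{-1/(2\lambda+d)}$. Let $\check r_\lambda$ be the corresponding truncated least squares fit computed from the first half of the sample. Let $r^*$ be the $\check r_\lambda$ that minimizes
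\[
\sum_{i>n/2}1_{\Omega_0}(X_i)(Y_i-\check r_\lambda(X_i))^2.
\]
This is the usual hold-out rule \cite[Chapter 7]{GKKW}. Finally, let $\hat\lambda$ minimize $\|\hat r_\lambda-r^*\|_{L^2(\Omega_0)}$. The estimator $\hat r_{\hat\lambda}$ has the form (\ref{est}) and does not involve $\beta$.

\begin{theorem}\label{adapt}
Uniformly over $\beta\in[\beta_0,\beta_1]$ and over the distributions that satisfy the assumptions and have $\mathcal D_r=\Omega_0$,
\[
E\int_{\Omega_0}(\hat r_{\hat\lambda}-r)^2=O(n^{-2\beta/(2\beta+d)}).
\]
\end{theorem}

The last theorem shows that (\ref{law}) is forced for bandwidths of a single order of magnitude, and that for such bandwidths critical points must in general be excluded. It also shows that (\ref{nsg}) has no pointwise analogue when $d\ge2$.

\begin{theorem}\label{converse}
(i) Let $r\in C^3(\Omega)$ and $1/L\le f\le L$ on $\Omega$. Let $v_h$ be measurable functions with values in a fixed compact subset of $(0,\infty)$. Suppose that $h^{-2}B(\cdot;r,f,v_h)\to0$ in $L^1_{loc}(\Omega)$ along a sequence $h\to0$. Then every weak$^*$ limit point of $fv_h$ along this sequence solves (\ref{law}) in the sense of distributions, and $\Delta r=0$ at every critical point of $r$ in $\Omega$.

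(ii) Let $d\ge2$. No rule assigns to each smooth $r$ without critical points a positive $C^1$ solution $\phi$ of (\ref{law}) in such a way that $\phi(x)$ depends only on the germ of $r$ at $x$.
\end{theorem}

\section{Conclusion}\label{conclusion}

Away from critical points, scalar bandwidths attached to the observations are enough to make the Nadaraya-Watson estimator minimax for every $\beta>2$ and every $d$. The kernel stays nonnegative, the responses are not altered, and the errors need only a finite variance. The new feature in several dimensions is that the bandwidth accumulates the curvature of the level sets along gradient lines.

Our estimators treat $\Omega$ and the bound $L$ as known, and the results are asymptotic. We have not studied finite sample performance. It also remains to find the best rate near a critical point when the bandwidths may have different orders of magnitude, a case that Theorem \ref{converse} does not cover.

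\section{Proofs}\label{proofs}

The letters $C,c_1,c_2,\dots$ denote positive constants that do not depend on $n$, $h$, $t$ or the distribution within the class considered. We take $n$ large and $\eta$ small. The Leibniz rule and the inequality $\sum_i\min(j_i,2N)\ge\min(\sum_ij_i,2N)$ give
\begin{equation}\label{alg}
S^\nu S^{\nu'}\subset S^{\nu+\nu'},\qquad h^{|\alpha|}D^\alpha S^\nu\subset S^{\nu+|\alpha|}.
\end{equation}
By the chain rule, a fixed smooth function of finitely many elements of $S^0$ is in $S^0$, provided that their values stay in a compact subset of its domain. Since $h\le\eta$, a bounded family whose gradient is in $S^0$ is itself in $S^0$.

\begin{proof}[Proof of Proposition \ref{expand}]
Let $z$ lie in a fixed open ball containing the support of $J$, and let $|\tau|\le h$. Since $h\|\nabla\gamma\|_\infty=O(\eta)$, the contraction principle shows that $x=t+\tau z\gamma(x)$ has a unique solution $x_\tau$. The map $x\mapsto z=(x-t)/H(x)$ has Jacobian $H^{-d}(1-z\cdot\nabla H)$. Hence the integral equals $\int J(z)F_z(h)dz$, where
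\[
F_z(\tau)=\frac{u(x_\tau)}{1-\tau z\cdot\nabla\gamma(x_\tau)}.
\]
Regard $u$ and $\gamma$ as functions of $y\in\R$ on the line $x=t+yz$. Then $x_\tau$ corresponds to the solution of $y=\tau\gamma(y)$. Lagrange's inversion formula \cite{Ges} states that the coefficient of $\tau^j$ in $u(y)/(1-\tau\gamma'(y))$ equals the coefficient of $y^j$ in $u(y)\gamma^j(y)$. This identity involves only finitely many Taylor coefficients, so it holds for smooth functions. It gives
\[
F_z^{(j)}(0)=(z\cdot\nabla)^j(u\gamma^j)(t).
\]

For the remainder, note that $d/d\tau=\partial_\tau+\gamma(1-\tau\gamma')^{-1}\partial_y$. By induction, $F_z^{(j)}$ is a linear combination of terms $\tau^i(1-\tau\gamma')^{-l}$ times a product of derivatives of $u$ and $\gamma$ whose orders add up to $i+j$. By (\ref{alg}), $h^{2N}|F_z^{(2N)}(\tau)|\le C\eta^{2N}$ for $|\tau|\le h$. Now apply Taylor's formula to $F_z(h)$. The odd terms integrate to zero because $J$ is even.
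\end{proof}

Two lemmas are needed for Proposition \ref{cancel}. In both, $(r,f)$ is a regular pair, and we write
\[
Vu=\nabla r\cdot\nabla u,\qquad S_V^\nu=\{u\in S^\nu:Vu\in S^\nu\},\qquad\mathcal U=\{|\nabla r|>c\}.
\]
Since $V$ is a derivation, the rules above for products and smooth functions also hold for the classes $S_V^\nu$.

\begin{lemma}\label{transport}
The operator $T$ maps $S^\nu$ into $S_V^\nu$, and $VTg=g$ on $\mathcal U$. The functions $f$, $1/f$, $\phi$ and $1/\phi$ are in $S_V^0$, and $\phi$ solves (\ref{law}) on $\mathcal U$.
\end{lemma}

\begin{proof}
Along the flow, $\int_0^\infty|\nabla r(\Phi_sx)|^2ds\le2\|r\|_\infty$. So a trajectory spends time at most $8\|r\|_\infty/c^2$ in $\{|\nabla r|>c/2\}$, and $a=1$ outside this set. Therefore $A_s\ge1$ for $s\ge s_0:=1+8\|r\|_\infty/c^2$, and the integral defining $T$ extends only over $[0,s_0]$.

We claim that $D\Phi_s\in S^0$, and that $g\circ\Phi_s\in S^\nu$ for $g\in S^\nu$, uniformly in $s\le s_0$. We have
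\begin{equation}\label{var}
\partial_sD\Phi_s=-(\nabla^2r\circ\Phi_s)D\Phi_s,
\end{equation}
so $D\Phi_s$ is bounded. Suppose that $D\Phi_s$ satisfies the $S^0$ bounds for derivatives of order less than $j$, where $j\ge1$. A derivative of order $j$ of $g\circ\Phi_s$, multiplied by $h^j$, is a sum of terms of the form
\[
(h^kD^kg)\circ\Phi_s\prod_{i=1}^kh^{j_i-1}D^{j_i}\Phi_s,\qquad j_i\ge1,\quad\sum_ij_i=j.
\]
Each is $O(\eta^{\min(\nu+j,2N)})$. Apply this to $g=\nabla^2r$ and differentiate (\ref{var}). For $|\alpha|=j$ we get
\[
\partial_sD^\alpha D\Phi_s=-(\nabla^2r\circ\Phi_s)D^\alpha D\Phi_s+O(h^{-j}\eta^{\min(j,2N)}),
\]
with zero initial value. Gronwall's inequality completes the induction.

Since $\nabla r\in S^0$, it follows that $a$, $A_s$, $\chi(A_s)$ and $\chi'(A_s)$ are in $S^0$, and hence $Tg\in S^\nu$. The group property of the flow gives $V(g\circ\Phi_s)=-\partial_s(g\circ\Phi_s)$, and so $VA_s=a-\partial_sA_s$. Consequently
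\begin{align*}
VTg&=-\int_0^{s_0}\partial_s\{\chi(A_s)\,g\circ\Phi_s\}ds+a\int_0^{s_0}\chi'(A_s)\,g\circ\Phi_s\,ds\\
&=g+a\int_0^{s_0}\chi'(A_s)\,g\circ\Phi_s\,ds.
\end{align*}
This belongs to $S^\nu$, and it equals $g$ on $\mathcal U$, where $a=0$.

The function $\kappa$ is a smooth function of $\nabla r$ and $\nabla^2r$, so $T\kappa\in S_V^0$. Also $\nabla r,f\in S_V^0$, because $V\nabla r=\nabla^2r\nabla r$ and $Vf=\nabla r\cdot\nabla f$. Thus $f^{\pm1},\phi^{\pm1}\in S_V^0$. Finally, on $\mathcal U$,
\[
V\log\phi=-\frac{\nabla r^\top\nabla^2r\,\nabla r}{2|\nabla r|^2}-\frac\kappa2=-\frac12\Delta r,
\]
which is (\ref{law}).
\end{proof}

A direct application of Proposition \ref{expand} to $B$ leaves a remainder $O(\eta^{2N})$. The next lemma gains a factor $h^2$.

\begin{lemma}\label{structure}
Let $v,w\in S_V^0$ be bounded below by a positive constant. Then, uniformly in $t$,
\begin{equation}\label{Bexp}
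h^{-2}B(t;r,f,v)=B_1[v](t)+R[v](t)+O(\eta^{2N}).
\end{equation}
Moreover $R[v]\in S^2$, and $v-w\in S_V^\nu$ implies $R[v]-R[w]\in S^{\nu+2}$.
\end{lemma}

\begin{proof}
Taylor's formula at $x$ gives
\[
r(x)-r(t)=\nabla r(x)\cdot(x-t)-(x-t)^\top\Theta_t(x)(x-t),
\]
where $\Theta_t(x)=\int_0^1\theta\,\nabla^2r(t+\theta(x-t))d\theta$. We have $\Theta_t\in S^0$ uniformly in $t$, and $D^\alpha\Theta_t(t)=D^\alpha\nabla^2r(t)/(|\alpha|+2)$.

Write $K(z)=K_0(|z|)$ and $G(z)=\int_{|z|}^\infty uK_0(u)du$. Then $G$ is even, $C^1$ and compactly supported, and $\nabla G=-zK$. With $z=(x-t)/H(x)$, differentiation in $x$ gives
\[
K(z)\,z\cdot\nabla r=-H\,V\{G(z)\}+|z|^2K(z)\,VH.
\]
Multiply by $H^{1-d}f$ and integrate the first term by parts. The contribution of $\nabla r(x)\cdot(x-t)$ to $B$ becomes
\[
\int G(z)\operatorname{div}(H^{2-d}f\nabla r)\,dx+\int|z|^2K(z)H^{1-d}f\,VH\,dx.
\]
Put $G_1=\{(2-d)G+|z|^2K\}/2$. Since $H\,VH=h^2Vv/2$, we obtain the exact identity
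\[
\frac B{h^2}=\int\Big\{G(z)\,v(Vf+f\Delta r)+G_1(z)\,f\,Vv-K(z)\,fv\,z^\top\Theta_tz\Big\}\frac{dx}{H^d}.
\]
Every coefficient here is in $S^0$. Proposition \ref{expand}, with $\gamma=\sqrt v$ and $J$ equal to $G$, $G_1$ or $z_iz_jK$, gives
\begin{equation}\label{Pk}
h^{-2}B=\sum_{k=1}^Nh^{2k-2}P_k[v]+O(\eta^{2N}).
\end{equation}
Here $P_k[v]$ is a polynomial in $v$, $Vv$, $f$, $Vf$, $\nabla^2r$ and their derivatives. Its coefficients depend only on $K$, $d$ and $k$. In each monomial, a total of exactly $2k-2$ derivatives fall on these five functions.

To identify $P_k$, hold $r$, $f$ and $v$ fixed and let $h\to0$, so that we may take $\eta=h$. Apply Proposition \ref{expand} with $N+1$ in place of $N$, $J=K$ and $u=(r-r(t))f$. Since $\int K(z)(z\cdot\nabla)^{2k}dz=\mu_{2k}\Delta^k$, we get
\[
B=\sum_{k=1}^Nh^{2k}B_k[v]+O(h^{2N+2}).
\]
Comparison with (\ref{Pk}) shows that $P_k=B_k$, which proves (\ref{Bexp}). The other two assertions follow from (\ref{alg}) and the form of $P_k$, $k\ge2$. For the difference, replace $v$ by $w$ one factor at a time.
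\end{proof}

\begin{proof}[Proof of Proposition \ref{cancel}]
By Lemma \ref{transport}, $v_0^{\pm1}\in S_V^0$. The two lemmas show inductively that
\[
v_j/v_0-1\in S_V^2,\qquad v_{j+1}-v_j\in S_V^{2j+2}.
\]
In particular $v_j\ge v_0/2$ for $j\le N-1$ when $\eta$ is small, so $v=v_{N-1}$. By (\ref{law}), for any smooth $w$,
\[
B_1[v_0w]=\mu_2\{V(\phi w)+\tfrac12\phi w\Delta r\}=\mu_2\phi\,Vw\quad\text{on }\mathcal U.
\]
Hence $B_1[v_0]=0$ and $B_1[v_{j+1}]=-R[v_j]$ on $\mathcal U$. If $N=1$, then $R=0$ and (\ref{Bexp}) gives the result. If $N\ge2$, then $B_1[v]+R[v]$ agrees on $\mathcal U$ with $R[v_{N-1}]-R[v_{N-2}]\in S^{2N}$, and (\ref{Bexp}) again gives the result.
\end{proof}

We return to the statistical problem, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. From here on $h\le b$ and
\[
\eta=h^\theta,\qquad\theta=\frac{\beta-2}{2N}\in(0,1),\qquad\text{so that }h^2\eta^{2N}=h^\beta.
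\]
In the next two lemmas $I$ is any fixed closed cube centered at $0$, and $t\in\Omega_0$.

\begin{lemma}\label{pilot}
For each of the three estimators, $(\tilde r,\tilde f)$ is regular with nonrandom bounds, and
\[
\Gamma:=\sup_{t+hI}\{|\nabla(\tilde r-r)|+|\tilde f-f_*|\}\quad\text{satisfies}\quad\|\Gamma\|_2\le Cb^{\beta-1}.
\]
Moreover $\phi[\tilde r](t)\to\phi[\omega r](t)$ in probability.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $j_b$ be the largest $j$ with $2^j\le1/b$. Because of the truncation, $\|D^k\Pi_\lambda u\|_\infty\le C_k\sum_{j\le j_b}2^{j(k-\lambda)}$ for every $u$. So $\tilde r$, $\nabla\tilde r$ and $\Pi_{\beta-1}u$ are bounded. The derivatives of order $k$ of $\nabla^2\tilde r$ and of $\nabla\Pi_{\beta-1}u$, multiplied by $h^k$, are at most a constant times
\[
\sum_{j\le j_b}(h2^j)^k2^{-2N\theta j}.
\]
Note that $h2^j\le1$. For $k<2N$, the inequality $(h2^j)^k\le(h2^j)^{\theta k}$ bounds the sum by $C\eta^k$. For $k\ge2N$ the terms increase geometrically, and the sum is at most $C\eta^{2N}$. Composition with $p_{1/L}$ preserves these bounds and gives $\tilde f\ge1/(2L)$. This proves regularity.

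\textbf{Step 2.} We recall why $\|\check r(x)-r(x)\|_2\le Cb^\beta$ uniformly on the support of $\omega$. Take the cube containing $x$, rescale the monomials to it, and divide their empirical Gram matrix by $nb^d$. The expectation of this matrix has eigenvalues in a fixed interval $[c_1,C]$. By Bernstein's inequality, the eigenvalues of the matrix itself lie in $[c_1/2,2C]$ except with probability $Ce^{-c_2nb^d}$.

When they do, the fit at $x$ has $O(nb^d)$ weights, each $O(1/(nb^d))$, and it reproduces polynomials of degree $2N+1$. Its conditional bias is therefore $O(b^\beta)$, and its conditional variance is $O(1/(nb^d))=O(b^{2\beta})$. Truncation to $[-L,L]$ does not increase the error, and it bounds the error by $2L$ on the exceptional event.

\textbf{Step 3.} Since $\sum_{j\le k}W_j^+*W_j^-=W_k*W_k$, we have
\begin{equation}\label{dec}
\tilde r-\omega r=\sum_{j\le j_b}W_j^+*e_j-\sum_{j>j_b}W_j^+*W_j^-*(\omega r).
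\end{equation}
For the ideal estimator, $e_j=0$ by (\ref{LP}). For the other two,
\[
e_j=[W_j^-*(\omega\check r)]_{L'2^{-j\beta}}-W_j^-*(\omega r),
\]
and (\ref{LP}) gives $|e_j|\le|W_j^-*(\omega\check r-\omega r)|$. Hence $\|e_j(y)\|_2\le Cb^\beta$ for all $y$, by Step 2. For $j\le j_b$,
\[
\sup_{t+hI}|\nabla W_j^+*e_j|\le C2^{j(d+1)}\int_{|y-t|\le C2^{-j}}|e_j(y)|dy.
\]
The $L^2$ norm of the right side is at most $C2^jb^\beta$, and these bounds sum to $O(b^{\beta-1})$. The gradient of the second sum in (\ref{dec}) is $O(b^{\beta-1})$ by (\ref{LP}).

For $\tilde f$ there is nothing to prove in the thinned case. Otherwise use the same decomposition for $\omega f$, without the gradient. The second sum is $O(b^{\beta-1})$. The errors $e_j(y)$ now have $L^2$ norm at most $C(2^{jd}/n)^{1/2}$ for the true estimator, and these bounds sum to $O(b^\beta)$. They vanish for the ideal estimator. Since $p_{1/L}$ is Lipschitz and $p_{1/L}(\omega f)=f$ on $t+hI$, the bound on $\Gamma$ follows.

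\textbf{Step 4.} The $j$th term in (\ref{dec}) has $C^2(\R^d)$ norm at most $C2^{j(2-\beta)}$, which is summable. For fixed $j$ this norm is also at most $C_j\int|e_j|$. The mean of this integral tends to zero, because $e_j$ is supported in a fixed compact set. Hence $\tilde r\to\omega r$ in $C^2(\R^d)$, in probability. By Gronwall's inequality the flows converge uniformly on bounded time intervals. The integrals in (\ref{T}) extend over such an interval, so $\phi[\tilde r](t)\to\phi[\omega r](t)$.
\end{proof}

Let $\xi_i=1\{H_i<\infty\}$, which is a function of the design, and let $Z_i=(X_i-t)/h$. Define
\[
M(g)=\frac1m\sum_i\xi_ig(Z_i),\qquad\mathcal E(g)=\frac1m\sum_i\xi_i\varepsilon_ig(Z_i),
\]
\[
\Lambda_1=\sup_g\Big|M(g)-\int g(z)f_*(t+hz)dz\Big|,\qquad\Lambda_2=\sup_g|\mathcal E(g)|.
\]
The suprema are over all $g$ supported in $I$ with $\|g\|_{C^d}\le1$. This uniformity is what allows the pilots to be computed from the same sample.

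\begin{lemma}\label{emp}
For each $q\ge2$ we have $\|\Lambda_1\|_q\le C_qm^{-1/2}$. Also $\|\Lambda_2\|_2\le C\sigma m^{-1/2}$, and for a fixed error distribution the variables $m\Lambda_2^2$ are uniformly integrable.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $I_y=\{z\in I:z\ge y\text{ coordinatewise}\}$. Then
\[
g(z)=\int_I\partial_1\cdots\partial_dg(y)\,1_{I_y}(z)\,dy,
\]
so $\Lambda_2\le\int_I|\mathcal E(1_{I_y})|dy$. The number of $Z_i$ in $I_y$ is binomial with mean at most $Cm$. Conditioning on the design and using Minkowski's inequality, we get $\|\Lambda_2\|_2\le C\sigma m^{-1/2}$. For bounded errors the same argument gives $\|\Lambda_2\|_4=O(m^{-1/2})$. Any error is the sum of a bounded centered variable and a centered variable of arbitrarily small variance. This proves uniform integrability.

Without thinning, $\Lambda_1\le\int_I|M(1_{I_y})-EM(1_{I_y})|dy$. The bound on $\Lambda_1$ then follows from Rosenthal's inequality for binomial variables.

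\textbf{Step 2.} With thinning, we first show that (\ref{thin}) is solvable with high probability. As $(\pi_i)$ varies, the left side of (\ref{thin}) ranges over a compact convex set of linear functionals of $P$. The support function of this set is $\sum_{X_i\in Q}P_+(X_i)$, where $P_+=\max(P,0)$. So it suffices that
\begin{equation}\label{sep}
\sum_{X_i\in Q}P_+(X_i)\ge\frac n{2L}\int_QP\quad\text{whenever }\sup_Q|P|=1\text{ and }\int_QP\ge0.
\end{equation}
For such $P$, equivalence of norms gives $\int_QP_+\ge\frac12\int_Q|P|\ge c_3\ell^d$. Since $f\ge1/L$ and $n\ell^d=\sqrt m$, the mean of the left side of (\ref{sep}) exceeds the right side by at least $c_4\sqrt m$.

Take a finite net of $\{P:\sup_Q|P|=1\}$ with mesh $c_4/(6L)$. Its size does not depend on $n$. By Bernstein's inequality, except with probability $Ce^{-c_5\sqrt m}$, the cube $Q$ contains at most $2L\sqrt m$ points and the sum for each $P$ in the net is within $c_4\sqrt m/2$ of its mean. Then every sum is within $c_4\sqrt m$ of its mean, and (\ref{sep}) holds. There are at most $Cn$ cubes. So (\ref{thin}) is solvable in all of them, except with probability $Cne^{-c_5\sqrt m}$.

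\textbf{Step 3.} Suppose that it is. The chosen solution is a vertex of the solution polytope, so its number of fractional coordinates is at most the dimension of the polynomial space. On $Q$, the function $g((x-t)/h)$ is within $C(\ell/h)^d=Cm^{-1/2}$ of a polynomial of degree less than $d$. Also $\sum_{X_i\in Q}\pi_i=\sqrt m/(2L)$. Therefore
\[
\Big|\sum_{X_i\in Q}\xi_ig(Z_i)-\frac n{2L}\int_Qg\Big(\frac{x-t}h\Big)dx\Big|\le C.
\]
At most $C(h/\ell)^d=C\sqrt m$ cubes meet $t+hI$, so $\Lambda_1\le Cm^{-1/2}$. On the exceptional event we use $\Lambda_1\le Cn$, which suffices because $m\ge n^\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{ideal}, \ref{rate} and \ref{clt}]
Fix $t\in\mathcal D_r$. In Steps 1 and 2, $\hat r$ denotes any of the three estimators.

\textbf{Step 1.} We isolate the noise term. Let $\gamma=\sqrt v$ and
\[
g(z)=K_{\gamma(t+hz)}(z),\qquad g_1(z)=g(z)\frac{\tilde r(t+hz)-\tilde r(t)}h.
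\]
By Lemma \ref{pilot} and Proposition \ref{cancel}, $\gamma^{\pm1}\in S^0$ with nonrandom bounds. Hence $g$ and $g_1$ are supported in a fixed cube $I$ and have $C^d$ norms at most $C$. Also $\|\gamma(t+h\cdot)-\gamma(t)\|_{C^d(I)}=O(\eta)$, so
\begin{equation}\label{freeze}
\|g-K_{\gamma(t)}\|_{C^d}\to0\quad\text{uniformly.}
\end{equation}
In particular $\int g\to1$. The denominator of (\ref{est}) is $M(g)$. Thus $M(g)\ge1/(4L)$ on the event $\mathcal G=\{\Lambda_1\le c_6\}$, if $c_6$ is small enough. This event depends only on the design, and $P(\mathcal G^c)=O(n^{-q})$ for every $q$ by Lemma \ref{emp}.

Since $g\ge0$, replacing $r(X_i)-r(t)$ by $\tilde r(X_i)-\tilde r(t)$ gives
\[
M(g)\{\hat r(t)-r(t)\}=\mathcal E(g)+hM(g_1)+O(h\Gamma)M(g).
\]
By the definitions of $\Lambda_1$ and $\Gamma$,
\[
hM(g_1)=B(t;\tilde r,\tilde f,v)+O(h\Lambda_1+h\Gamma).
\]
If $\Gamma<c$, then $|\nabla\tilde r(t)|>c$ and Proposition \ref{cancel} applies. If $\Gamma\ge c$, we use the trivial bound $|B|\le Ch$. In both cases
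\begin{equation}\label{Bb}
|B(t;\tilde r,\tilde f,v)|\le C(h^\beta+h\Gamma).
\end{equation}
Let $\zeta=\mathcal E(g)/M(g)$ on $\mathcal G$, and $\zeta=0$ otherwise. We always have $|\hat r(t)|\le L+\max_i|\varepsilon_i|$, because the weights are nonnegative. As $\mathcal G$ is independent of the errors,
\[
E(\hat r(t)-r(t))^21_{\mathcal G^c}\le CnP(\mathcal G^c).
\]
Lemmas \ref{pilot} and \ref{emp} now give
\begin{equation}\label{lin}
\|\hat r(t)-r(t)-\zeta\|_2\le C(hb^{\beta-1}+hm^{-1/2}),\qquad|\zeta|\le C\Lambda_2.
\end{equation}

\textbf{Step 2.} We show that
\begin{equation}\label{zeta}
\sqrt m\,\zeta\xrightarrow{D}N(0,\Sigma(t)),\qquad mE\zeta^2\to\Sigma(t).
\end{equation}
Let $\gamma_0^2=\phi[\omega r](t)/f_*(t)$ and $g_0=K_{\gamma_0}$. By Proposition \ref{cancel} and Lemma \ref{pilot}, $\gamma(t)\to\gamma_0$ in probability. By (\ref{freeze}), $\|g-g_0\|_{C^d}\to0$ in probability. Lemma \ref{emp} then gives, in probability,
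\[
\sqrt m\{\mathcal E(g)-\mathcal E(g_0)\}\to0,\qquad M(g)\to f_*(t),\qquad M(g_0^2)\to\frac{f_*(t)}{\gamma_0^d}\int K^2.
\]
Given the design, $\sqrt m\,\mathcal E(g_0)$ is a weighted sum of the errors. Its weights are $O(m^{-1/2})$, and their squares sum to $M(g_0^2)$. Lindeberg's theorem, applied conditionally, shows that $\sqrt m\,\zeta$ is asymptotically normal with variance
\[
\frac{\sigma^2\int K^2}{f_*(t)\gamma_0^d}=\Sigma(t).
\]
The second moments converge because $m\Lambda_2^2$ is uniformly integrable.

\textbf{Step 3.} For the true estimators, $nb^{2\beta+d}=1$, and therefore
\[
m(hb^{\beta-1})^2=(h/b)^{d+2}.
\]
This is at most $1$ in Theorem \ref{rate} and tends to $0$ in Theorem \ref{clt}. Both theorems follow from (\ref{lin}), (\ref{zeta}) and Lemma \ref{emp}.

\textbf{Step 4.} For the ideal estimator, $b=h$ and $g$ is nonrandom. On $\mathcal G$, the variable $\bar r(t)-r(t)-\zeta$ is a function of the design, so it is orthogonal to $\zeta$. The mean squared error and the limit law in Theorem \ref{ideal} follow from (\ref{lin}) and (\ref{zeta}).

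For the bias, put $F=M(g)$, $U=m^{-1}\sum_ig(Z_i)\{r(X_i)-r(t)\}$ and $\varrho=U/F$, with $0/0=0$. Then $|\varrho|\le Ch$ and $E\bar r(t)-r(t)=E\varrho-r(t)P(F=0)$, where $P(F=0)\le P(\mathcal G^c)$. As in \cite{NSG}, we use the identity
\[
\varrho=\frac U{EF}-\frac{U(F-EF)}{(EF)^2}+\frac{\varrho\,(F-EF)^2}{(EF)^2}.
\]
Here $EF$ is bounded below, $\operatorname{Var}F\le C/m$ and $\operatorname{Var}U\le Ch^2/m$. By (\ref{Bb}) and $\Gamma\le Ch^{\beta-1}$,
\[
EU=B(t;\tilde r,\tilde f,v)+O(h\Gamma)=O(h^\beta).
\]
Hence $E\varrho=O(h^\beta+h/m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
Let $\lambda$ be the largest grid point not exceeding $\beta$, so that $n^{-2\lambda/(2\lambda+d)}\le Cn^{-2\beta/(2\beta+d)}$. The proof of Theorem \ref{rate} uses the smoothness of $r$ and $f$ only through (\ref{LP}) and the polynomial approximation in Step 2 of Lemma \ref{pilot}. Both remain valid, with the same constants, when $\beta$ is lowered to $\lambda$. The geometric sums in Lemma \ref{pilot} are bounded uniformly on $[\beta_0,\beta_1]$, and $\eta\to0$ uniformly there. Hence both $\hat r_\lambda$ and $\check r_\lambda$ have integrated risk $O(n^{-2\beta/(2\beta+d)})$ on $\Omega_0$.

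Condition on the first half of the sample. For each grid point $\rho$, put $L_\rho^2=\int_{\Omega_0}(\check r_\rho-r)^2f$. The average over $i>n/2$ of
\[
1_{\Omega_0}(X_i)\{(Y_i-\check r_\rho(X_i))^2-\varepsilon_i^2\}
\]
equals $L_\rho^2+U_\rho$, where $U_\rho$ is centered. Its variance is at most $CL_\rho^2/n$, because $|\check r_\rho-r|\le2L$ on $\Omega_0$. So $U^*=\max_\rho|U_\rho|/L_\rho$ satisfies $E(U^*)^2\le C(\log n)/n$.

If $\rho$ is the index of $r^*$, then $L_\rho^2-L_\lambda^2\le U^*(L_\rho+L_\lambda)$, and so $L_\rho\le L_\lambda+U^*$. Thus $r^*$ also has integrated risk $O(n^{-2\beta/(2\beta+d)})$. By the definition of $\hat\lambda$, in $L^2(\Omega_0)$,
\[
\|\hat r_{\hat\lambda}-r\|\le\|\hat r_\lambda-r\|+2\|r^*-r\|,
\]
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
(i) Let $\psi\in C_c^\infty(\Omega)$ and $H=h\sqrt{v_h(x)}$. By Fubini's theorem and Taylor's formula,
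\begin{align*}
\int\psi B&=\int f(x)\int K(z)\{r(x)-r(x+Hz)\}\psi(x+Hz)\,dz\,dx\\
&=-\mu_2h^2\int fv_h\,(V\psi+\tfrac12\psi\Delta r)+O(h^3).
\end{align*}
Weak$^*$ limit points $\phi$ of $fv_h$ exist, and each lies between two positive constants. Each satisfies $\int\phi\,(V\psi+\frac12\psi\Delta r)=0$. This is the weak form of (\ref{law}), and by approximation it holds for all $\psi\in C_c^1(\Omega)$.

Let $\nabla r(x_0)=0$ and fix $s>0$. Take a smooth probability density $\psi$ supported close to $x_0$, and define near $x_0$
\[
\psi_\tau=(\psi\circ\Phi_\tau)\exp\Big(-\frac12\int_0^\tau\Delta r\circ\Phi_u\,du\Big),\qquad0\le\tau\le s.
\]
Since the flow fixes $x_0$, these functions are in $C_c^1(\Omega)$ when the support of $\psi$ is small enough. They satisfy $\partial_\tau\psi_\tau=-(V\psi_\tau+\frac12\psi_\tau\Delta r)$. Hence $\int\phi\psi_s=\int\phi\psi$, and $\int\psi_s$ lies between two positive constants that do not depend on $s$ or $\psi$.

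On the other hand, $\det D\Phi_s=\exp(-\int_0^s\Delta r\circ\Phi_u\,du)$. A change of variables shows that $\int\psi_s\to e^{s\Delta r(x_0)/2}$ as the support of $\psi$ shrinks to $x_0$. Since $s$ is arbitrary, $\Delta r(x_0)=0$.

(ii) Let $0\le\psi\in C_c^\infty(\R^d)$ with $\psi(0)>0$. Put $r_1(x)=x_1$ and $r_2(x)=x_1+\rho x_2^2\psi(x)$, where $\rho>0$ is so small that $r_2$ has no critical point. Let $\phi_1$ and $\phi_2$ be positive $C^1$ solutions of (\ref{law}) for these two functions. On the $x_1$-axis, (\ref{law}) reads
\[
\partial_1\log\phi_1=0,\qquad\partial_1\log\phi_2=-\rho\psi.
\]
So $\phi_1$ and $\phi_2$ cannot agree at both ends of the axis, although the germs of $r_1$ and $r_2$ agree there.
\end{proof}

\end{document}
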